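# Level attraction in a random matrix theory with an external source

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian unitary ensemble two levels are never positively correlated. Brézin and Hikami noticed, on a 2×2 example, that an external source may reverse the sign of the correlation. We ask how common this attraction is, and how strong it can be. For the Gaussian ensemble of any size $N\ge2$, with any source which is not a multiple of the identity, we show that a level sent to $-\infty$ raises the density of the other levels on exactly $N-1$ intervals. In this limit the density is always multiplied by less than three, and three is the best constant valid for all sizes and sources. The bound follows from a finite $N$ inequality. In a basis in which the source is diagonal, deleting $m\ge1$ rows and the corresponding columns multiplies the density of states by less than $3^m$ at every energy, and this constant is optimal.

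## 1. Introduction

Level repulsion is one of the most familiar features of random matrix theory. In the Gaussian unitary ensemble (GUE) it holds at all distances, because the connected two-level function is minus the square of a symmetric kernel [1]. An external source destroys this symmetry. Brézin and Hikami obtained the corresponding kernel as a contour integral [2,3], by a method of Kazakov [4]. In Appendix B of [3] they observed, for $N=2$, that the connected function may then be positive. The size of this effect is the subject of the present article.

We consider $N\times N$ Hermitian matrices with the weight

$$\exp\left(-\tfrac12{\rm Tr}(M-A)^2\right),\qquad A={\rm diag}(a_1,\dots,a_N). \tag{1.1}$$

The $a_j$ are real and may coincide. Up to a rescaling and the sign of $A$, this is the ensemble of [3]. We keep the variance independent of $N$, so that principal minors belong to the same family. Let $\rho_A$ be the density of states, normalized to $N$, and let $\rho^{(2)}_A$ be the density of ordered pairs of distinct levels. The presence of a level at $\mu$ multiplies the density at $\lambda$ by

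$$G_A(\lambda,\mu)=\frac{\rho_A^{(2)}(\lambda,\mu)}{\rho_A(\lambda)\rho_A(\mu)} . \tag{1.2}$$

Attraction means $G_A>1$. We study it in the limit of a remote level, $\mu\to\pm\infty$ at fixed $N$ and $A$.

We find first that attraction is the rule. Unless $A$ is a multiple of the identity, $G_A(\lambda,-\infty)>1$ on exactly $N-1$ intervals, one beginning at each local minimum of $\rho_A$. Repulsion at all distances therefore characterizes the shifted GUE within the family (1.1).

A remote level acts by removing one eigenvalue from the source. Our main result is a bound on the effect of any such removal. *For every $N$ and $A$, if $B$ is obtained by deleting any $m\geq1$ of the $a_j$, then*

$$\rho_B(\lambda)<3^m\rho_A(\lambda)\qquad\text{for all real }\lambda . \tag{1.3}$$

*For each $m$, no smaller constant is valid for all $N$ and $A$. Moreover*

$$\sup_{N,A,\lambda}G_A(\lambda,\pm\infty)=3, \tag{1.4}$$

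*and the supremum is not attained.* For $N\geq3$ we do not prove such a bound at finite $\mu$.

The kernel of [2,3] was derived rigorously by Johansson [5], and it has been identified with the Christoffel–Darboux kernel of multiple Hermite polynomials [6–8]. The joint law of the minors is also known [9,10]. Świderski and Van Assche [11] discussed the positivity of such kernels on the diagonal, and observed numerically, for Jacobi–Piñeiro polynomials, that $K(\lambda,\mu)K(\mu,\lambda)$ changes sign. The closest estimates uniform in the source are the Wegner and Minami bounds of Aizenman, Peled, Schenker, Shamis and Sodin [12]. These are absolute upper bounds, and do not control ratios in the gaps of the spectrum, where the density is exponentially small. It is in a gap that (1.3) is saturated. We know of no earlier form of (1.3) or (1.4), with any constant.

Section 2 collects identities for the kernel, and Section 3 locates the attraction. We prove (1.3) in Section 4, by a maximum principle in the space of sources, and its optimality in Section 5. Two technical points are left to the appendices.

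## 2. The kernel and its sum rules

The only result which we take from the literature is the following [2,3,5]. With $\Pi_A(u)=\prod_j(u-a_j)$, let

$$K_A(\lambda,\mu)=\int\frac{du}{2\pi i}\oint\frac{dv}{2\pi i}\;e^{u^2/2-\lambda u-v^2/2+\mu v}\,\frac{\Pi_A(u)}{\Pi_A(v)}\,\frac1{u-v}. \tag{2.1}$$

Here $u$ runs upward on a vertical line. The $v$ contour encloses all the $a_j$ and no point of this line. Then

$$\rho_A(\lambda)=K_A(\lambda,\lambda),\qquad \rho^{(2)}_A(\lambda,\mu)=\rho_A(\lambda)\rho_A(\mu)-K_A(\lambda,\mu)K_A(\mu,\lambda). \tag{2.2}$$

For $N\ge1$ the density is strictly positive, since the joint density of distinct levels is. For the empty source it vanishes.

We write $A\cup b$ for the list $A$ with the entry $b$ added, and $A\setminus j$ for the list without $a_j$. Let

$$p_A(\lambda)=\int\frac{du}{2\pi i}\,e^{u^2/2-\lambda u}\,\Pi_A(u),\qquad q_A(\mu)=\oint\frac{dv}{2\pi i}\,\frac{e^{-v^2/2+\mu v}}{\Pi_A(v)} .$$

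Up to Gaussian factors these are the multiple Hermite functions, and $p_A$ is the average characteristic polynomial [6,8]. From the definitions,

$$p_{A\cup b}=-p_A'-b\,p_A,\qquad q_A=q_{A\cup b}'-b\,q_{A\cup b}. \tag{2.3}$$

Since $(u-b)/(v-b)=1+(u-v)/(v-b)$, we also have

$$K_{A\cup b}(\lambda,\mu)=K_A(\lambda,\mu)+p_A(\lambda)\,q_{A\cup b}(\mu). \tag{2.4}$$

When the source is understood we omit it. For $j\ne k$ we set

$$p_j=p_{A\setminus j},\quad p_{jk}=p_{A\setminus j\setminus k},\quad q_j=q_{A\cup a_j},\quad q_{jk}=q_{A\cup a_j\cup a_k}.$$

With $\partial_j=\partial/\partial a_j$, the integral representations give

$$\begin{gathered}
\partial_jp=-p_j,\quad \partial_kp_j=-p_{jk},\quad \partial_jq=q_j,\quad\partial_kq_j=q_{jk},\\
p_j-p_k=(a_j-a_k)p_{jk},\qquad q_j-q_k=(a_j-a_k)q_{jk},\\
\partial_jK=p_j(\lambda)q_j(\mu),\qquad(\partial_\lambda+\partial_\mu)K=-p(\lambda)q(\mu).
\end{gathered} \tag{2.5}$$

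A common shift of $\lambda$, $\mu$ and all the $a_j$ by $t$ multiplies $p(\lambda)$ by $e^{-t\lambda-t^2/2}$ and $K$ by $e^{-t(\lambda-\mu)}$. Differentiating at $t=0$, we obtain

$$\sum_jp_j=p'+\lambda p,\qquad(\lambda-\mu)K(\lambda,\mu)=p(\lambda)q(\mu)-\sum_jp_j(\lambda)q_j(\mu). \tag{2.6}$$

The second equation is the known Christoffel–Darboux formula [6,7]. At $\mu=\lambda$, this formula and its first derivatives give

$$pq=\sum_jp_jq_j,\qquad \rho\,p=\sum_jq_j(p_jp'-p_j'p),\qquad\rho\,q=\sum_jp_j(q_j'q-q_jq'). \tag{2.7}$$

We show in Appendix A that $p$ has exactly $N$ real zeros and $q$ exactly $N-1$, all simple, and that on the whole real axis

$$p_jp'-p_j'p>0,\quad q_j'q-q_jq'>0,\quad p_jp_k-p\,p_{jk}>0,\quad q_jq_k-q\,q_{jk}>0 . \tag{2.8}$$

Inequalities of this Turán type for multiple orthogonal polynomials appear in [13].

It is convenient to work with the following ratios, wherever their denominators do not vanish:

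$$w=-\frac{p'}p,\quad z=\frac{q'}q,\quad s=\frac{pq}\rho=-\frac{\rho'}\rho,$$

$$\alpha_j=\frac{p_j}p,\quad\alpha_{jk}=\frac{p_{jk}}p,\quad\beta_j=\frac{q_j}q,\quad\beta_{jk}=\frac{q_{jk}}q .$$

By (2.3) and (2.8),

$$X_j\equiv-\alpha_j'=1-(w-a_j)\alpha_j>0,\qquad Y_j\equiv\beta_j'=1-(z-a_j)\beta_j>0 . \tag{2.9}$$

The quantity $W_{jk}\equiv\partial_k\alpha_j=\alpha_j\alpha_k-\alpha_{jk}$ is also positive, and satisfies

$$(a_k-a_j)W_{jk}=\alpha_jX_k-\alpha_kX_j,\qquad\sum_{k\ne j}W_{jk}=X_j-\alpha_j^2 . \tag{2.10}$$

The first relation follows from (2.5) and (2.9). The second expresses the translation invariance of $\alpha_j$, since $\partial_j\alpha_j=\alpha_j^2$. Appendix A also gives

$$w'>0,\qquad X_jX_j''\ge (X_j')^2 . \tag{2.11}$$

In terms of these ratios, (2.6) and (2.7) yield the sum rules

$$\sum_j\alpha_j=\lambda-w,\qquad\sum_j\alpha_j\beta_j=1,\qquad\sum_jX_j\beta_j=\frac1s . \tag{2.12}$$

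We shall need one more sum rule. Differentiation of (2.9) gives

$$X_j'=-w'\alpha_j+(w-a_j)X_j,\qquad X_j''=-w''\alpha_j+2w'X_j+(w-a_j)X_j' . \tag{2.13}$$

With $c=z-w$, it follows that

$$\beta_jX_j''+Y_jX_j'=-w''\alpha_j\beta_j+2w'X_j\beta_j+X_j'-c\,X_j'\beta_j .$$

We sum over $j$ and use (2.12), together with its consequences $\sum X_j'=w''$ and $\sum(X_j'\beta_j+X_jY_j)=(1/s)'$. The result is

$$\sum_jT_j=-\frac{2w'}s+c\left(\frac1s\right)',\qquad T_j\equiv-\beta_jX_j''+Y_j\,(cX_j-X_j'). \tag{2.14}$$

Here $(1/s)'=-1-c/s$, because $1/s=\rho/pq$ and $\rho'=-pq$.

## 3. Attraction by a remote level

In this section $a_1\le\dots\le a_N$. Let $A_k$ consist of the $k$ largest entries. By (2.4),

$$K_A(\lambda,\mu)=\sum_{k=1}^Np_{A_{k-1}}(\lambda)\,q_{A_k}(\mu).$$

Let $\mu\to-\infty$. If $a_1$ has multiplicity $\nu$, then $q_A(\mu)$ is asymptotic to a non-zero multiple of $\mu^{\nu-1}e^{a_1\mu}$, and it dominates every $q_{A_k}(\mu)$ with $k<N$. Likewise $p_1=p_{A_{N-1}}$ dominates the other $p_{A_{k-1}}$, which are the same Gaussian times polynomials of lower degree. Hence

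$$\frac{K(\lambda,\mu)}{q(\mu)}\to p_1(\lambda),\qquad\frac{K(\mu,\lambda)}{p_1(\mu)}\to q(\lambda),\qquad\frac{\rho(\mu)}{p_1(\mu)q(\mu)}\to1 .$$

From (2.2) and (2.4) we obtain

$$G_A(\lambda,-\infty)=1-\frac{p_1(\lambda)q(\lambda)}{\rho_A(\lambda)}=\frac{\rho_{A\setminus1}(\lambda)}{\rho_A(\lambda)} . \tag{3.1}$$

By reflection, the limit $\mu\to+\infty$ removes $a_N$ in the same way.

We now determine the sign of $p_1q$. Let $\xi_1<\dots<\xi_N$ be the zeros of $p$. At such a zero all the $p_j$ have the sign of $p'$, by (2.8). The last equation of (2.7) then shows that

$$p'q>0\quad\text{and}\quad p_jq>0\quad\text{for all }j,\qquad\text{whenever }p=0. \tag{3.2}$$

Thus $q$ has one zero $\eta_k$ in each interval $(\xi_k,\xi_{k+1})$, and no others. Since $\rho'=-pq$, the density has, for any source, exactly $N$ local maxima $\xi_k$ and $N-1$ local minima $\eta_k$.

At $\eta_k$ all the $q_j$ have one sign, by (2.8). By (2.7) this is the sign of $p$, and $\sum_j\alpha_jq_j=0$. Therefore (2.10) gives, at this point,

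$$\alpha_1\sum_jX_j\frac{q_j}p=\sum_{j>1}(a_j-a_1)W_{1j}\frac{q_j}p .$$

If the $a_j$ are not all equal, we conclude that $\alpha_1(\eta_k)>0$. On $(\xi_k,\xi_{k+1})$ the function $\alpha_1$ decreases from $+\infty$ to $-\infty$, so its zero $\sigma_k$ lies to the right of $\eta_k$. The product $p_1q$ is positive at the $\xi_k$, and its only zeros are the simple zeros $\eta_k$ and $\sigma_k$. We have thus shown that, *for every source which is not a multiple of the identity,*

$$\{\lambda:\ G_A(\lambda,-\infty)>1\}=\bigcup_{k=1}^{N-1}(\eta_k,\sigma_k),\qquad\xi_k<\eta_k<\sigma_k<\xi_{k+1}. \tag{3.3}$$

For each $\lambda$ in this set, the connected function is positive for all sufficiently negative $\mu$.

As an illustration, take $A=(-a,a)$ with $a>0$. The kernel is proportional to $e^{-\lambda^2/2}(a\cosh a\mu+\lambda\sinh a\mu)$. With $t_\lambda=\tanh a\lambda$, we find

$$2-G_A(\lambda,\mu)=\frac{2a^2+a(\lambda+\mu)(t_\lambda+t_\mu)+2\lambda\mu\,t_\lambda t_\mu}{(a+\lambda t_\lambda)(a+\mu t_\mu)}>0 . \tag{3.4}$$

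The limit $G_A(\lambda,-\infty)=a(1+t_\lambda)/(a+\lambda t_\lambda)$ tends to 2 when $a\to\infty$ at fixed $\lambda>0$. For $N=2$ the best constant is therefore two.

## 4. Universal bound for finite N

It suffices to prove (1.3) for $m=1$, and then to iterate. We write $B=(b_1,\dots,b_n)$ and $A=B\cup a$, and consider

$$g=\frac{\rho_B(\lambda)}{\rho_A(\lambda)}$$

as a smooth function of all the variables $\lambda,a,b_1,\dots,b_n$. It is invariant under their common translation and their common reflection. Let $g_n$ be its supremum. We prove $g_n<3$ by induction, starting from $g_0=0$.

Take a maximizing sequence with $\lambda=0$, along which each entry of $A$ converges in $[-\infty,\infty]$. We show in Appendix B that entries which go to infinity simply disappear from the densities. If some entries escape, but not all, the limit of $g$ is therefore either 1 or at most $g_l$ for some $l<n$. If all of them escape, Appendix B shows that the limit is at most 2. If none escapes, the supremum is attained. It remains to prove the following statement.

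*The function $g$ has no local maximum at which $g\ge3$.*

Assume that there is such a point. Put $h=g-1\ge2$ there, and translate so that $a=0$. From now on plain symbols refer to the source $B$, and symbols with a hat to the source $A$, in which the entry $a$ carries the label $0$. By (2.4), $1-1/g=-p\hat q/\rho$. Hence $p\hat q<0$, and

$$L=\ln|p|+\ln|\hat q|-\ln\rho$$

has a local maximum at this point.

### First derivatives

From (2.3), $\hat p=wp$ and $q=\hat z\hat q$, so that $s=-\hat zh/g$. The condition $\partial_\lambda L=-w+\hat z+s=0$ then gives

$$\hat z=gw,\qquad s=\hat s=-hw . \tag{4.1}$$

If $w$ vanished, $\hat p$ would vanish, and (3.2) for the source $A$ would give $p\hat q>0$. Thus $w\neq0$. None of $p,q,\hat p,\hat q$ vanishes, so all the ratios of Section 2 are defined for both sources. After a reflection we may assume that $w>0$.

The other first derivatives are

$$\partial_aL=\hat\beta_0,\qquad\partial_jL=\hat\beta_j-e_j\alpha_j,\qquad e_j\equiv1+s\beta_j=\frac{\rho_{B\cup b_j}}{\rho_B}>0 . \tag{4.2}$$

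For $j\ge1$, (2.3) gives $\hat p_j=-p_j'=p+b_jp_j$ and $q_j=\hat q_j'=\hat q+b_j\hat q_j$. In terms of ratios,

$$w\hat\alpha_j=1+b_j\alpha_j=w\alpha_j+X_j,\qquad\hat z\beta_j=1+b_j\hat\beta_j,\qquad\hat Y_j=\hat z(\beta_j-\hat\beta_j). \tag{4.3}$$

We insert the vanishing of (4.2) and $\hat z=w-s$ into (4.3), and obtain at the maximum

$$\hat\beta_0=0,\qquad\hat\beta_j=e_j\alpha_j,\qquad\beta_j=e_j\hat\alpha_j,\qquad\hat Y_j=g\,e_jX_j . \tag{4.4}$$

Since $\hat\beta_0=0$, the last inequality of (2.8) gives $\hat\beta_{0j}<0$. On the other hand $b_j\hat\beta_{0j}=\hat\beta_j-\hat\beta_0$ by (2.5). Consequently

$$\alpha_j\text{ and }\hat\beta_j\text{ have the sign of }-b_j, \tag{4.5}$$

and they vanish if $b_j=0$.

### Second derivatives

We next show that no $b_j$ is negative. Let $b_1$ be the smallest, and suppose that $b_1<0$. Then $\alpha_1>0$ by (4.5), and $\hat\alpha_1>0$ by (4.3).

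From (2.5) we have $\partial_ks=s(\beta_k-e_k\alpha_k)$, which equals $-he_kX_k$ at the maximum. Therefore

$$\partial_1\partial_\lambda L=X_1+\hat Y_1+\partial_1s=(1+e_1)X_1,\qquad\partial_1\partial_aL=\hat\beta_{01}=\frac{e_1\alpha_1}{b_1}. \tag{4.6}$$

For $k>1$, equations (2.5) and (4.2) give, identically near the maximum,

$$\partial_1L-\partial_kL=(b_1-b_k)D_k,\qquad D_k=\hat\beta_{1k}-s\alpha_1\beta_{1k}-e_k\alpha_{1k}.$$

At the maximum $D_k\le0$. Indeed $D_k=0$ if $b_k\ne b_1$, while $D_k=\frac12(\partial_1-\partial_k)^2L$ if $b_k=b_1$. We now differentiate (4.2), using

$$\partial_k\hat\beta_1=\hat\beta_{1k}-\hat\beta_1\hat\beta_k,\qquad\partial_k\alpha_1=W_{1k},\qquad\partial_ke_1=s\beta_{1k}-(e_1-1)e_k\alpha_k .$$

With (4.4), this gives

$$\partial_1\partial_kL=D_k-(e_1+e_k)W_{1k}. \tag{4.7}$$

By translation invariance, $(\partial_\lambda+\partial_a+\sum_k\partial_k)\partial_1L=0$. We substitute (4.6) and (4.7), and use $\partial_1^2L\le0$, $D_k\le0$ and the second relation of (2.10). This yields

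$$s\Sigma\le(1+e_1)\alpha_1^2+\frac{e_1\alpha_1}{b_1},\qquad\Sigma\equiv\sum_{k>1}\beta_kW_{1k}. \tag{4.8}$$

The choice of the smallest entry provides a bound in the opposite direction. By (2.5) and (2.8),

$$\beta_k=\beta_1+(b_k-b_1)\beta_{1k}\le\beta_1+(b_k-b_1)\beta_1\beta_k .$$

We multiply by $W_{1k}$, sum over $k>1$, and apply (2.10) and (2.12):

$$\Sigma\le\beta_1\Big[X_1-\alpha_1^2+\sum_k\beta_k(\alpha_1X_k-\alpha_kX_1)\Big]=\beta_1\Big(\frac{\alpha_1}s-\alpha_1^2\Big).$$

As $s<0$, this means that

$$s\Sigma\ge\alpha_1\beta_1-(e_1-1)\alpha_1^2 . \tag{4.9}$$

Comparing (4.8) with (4.9) and dividing by $e_1\alpha_1>0$, we find $\hat\alpha_1\le2\alpha_1+1/b_1$. By (4.3) this reads

$$\frac{X_1}w\le\frac{w\hat\alpha_1}{b_1}.$$

The left side is positive and the right side negative, which is impossible. In view of (4.5), we have proved that

$$b_j\ge0,\qquad\hat\beta_j\le0\qquad(j=1,\dots,n). \tag{4.10}$$

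### The last sum rule

We finally apply (2.14) to the source $A$. Put $\kappa=w'/w^2>0$. Since $\hat p=wp$ identically in $\lambda$, we have at the maximum

$$\hat w=(1-\kappa)w,\qquad\hat c=\hat z-\hat w=(h+\kappa)w,\qquad(1/\hat s)'=\kappa/h .$$

For the entry $a$ we have $\hat\alpha_0=1/w$, $\hat X_0=\kappa$, $\hat\beta_0=0$ and $\hat Y_0=1$. Then (2.13) gives

$$\hat T_0=\frac{\hat w'}w+\kappa w(h-1+2\kappa).$$

Subtracting this term from (2.14), we arrive at

$$\sum_{j=1}^n\hat T_j=(2-h)\Big(\frac{\hat w'}{hw}+\kappa w\Big)-\Big(2-\frac1h\Big)\kappa^2w . \tag{4.11}$$

For $h\ge2$ the right side is strictly negative. We show that every term on the left is non-negative. By (4.10) and (2.11),

$$\hat T_j=|\hat\beta_j|\hat X_j''+\hat Y_j(\hat c\hat X_j-\hat X_j'),\qquad\hat X_j''\ge0 .$$

If $\hat\alpha_j\ge0$, then (2.13) and $b_j\geq0$ give $\hat X_j'\le\hat w\hat X_j\le\hat c\hat X_j$. Hence $\hat T_j\ge0$.

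If $\hat\alpha_j<0$, then $X_j<w|\alpha_j|$ by (4.3), and so $\hat Y_j<gw|\hat\beta_j|$ by (4.4). With $\delta=\hat X_j'/\hat X_j$, the inequality (2.11) gives

$$\hat T_j\ge\hat X_j\hat Y_j\Big(\frac{\delta^2}{gw}-\delta+\hat c\Big)\ge\hat X_j\hat Y_j\Big(\hat c-\frac{gw}4\Big)>0,$$

since $\hat c>hw$ and $4h>g$.

This contradicts (4.11), and (1.3) is proved. By (3.1) it implies $G_A(\lambda,\pm\infty)<3$.

## 5. Saturation of the bound in the large N limit

Let $B$ consist of $n$ zeros, and let $A$ contain in addition $m$ entries equal to $\sqrt n\,\theta$. We fix $\theta>x>1$ and take $\lambda=\sqrt n\,(x+1/x)$. After a rescaling of $u$ and $v$ by $\sqrt n$, (2.1) becomes

$$\rho_A(\lambda)=\sqrt n\int\frac{du}{2\pi i}\oint\frac{dv}{2\pi i}\;\frac{e^{n[f(u)-f(v)]}}{u-v}\Big(\frac{u-\theta}{v-\theta}\Big)^m, \tag{5.1}$$

where

$$f(u)=\frac{u^2}2-\Big(x+\frac1x\Big)u+\ln u,\qquad f'(u)=\frac{(u-x)(u-1/x)}u .$$

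The case $m=0$ gives $\rho_B$. We integrate $u$ on the line ${\rm Re}\,u=x$. The $v$ contour consists of the circle $|v|=1/x$ and a small circle around $\theta$. On the line and on the first circle we have, up to constants,

$${\rm Re}f(x+it)=-\tfrac12t^2+\tfrac12\ln(x^2+t^2),\qquad{\rm Re}f(e^{i\varphi}/x)=x^{-2}\cos^2\varphi-(1+x^{-2})\cos\varphi .$$

As $x>1$, the first expression has a unique non-degenerate maximum at $t=0$, and the second a unique non-degenerate minimum at $\varphi=0$. The first circle therefore contributes

$$C\,n^{-1/2}e^{n[f(x)-f(1/x)]}\Big(\frac{\theta-x}{\theta-1/x}\Big)^m(1+o(1)),$$

with $C>0$ depending only on $x$. If $f(\theta)>f(1/x)$, a sufficiently small circle around $\theta$ gives an exponentially smaller contribution. Under this condition,

$$\lim_{n\to\infty}\frac{\rho_B(\lambda)}{\rho_A(\lambda)}=\Big(\frac{\theta-1/x}{\theta-x}\Big)^m . \tag{5.2}$$

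We now approach the edge of the semicircle, with $x=1+\epsilon$ and $\theta=1+y\epsilon$. Integration of $f'$ gives

$$f(\theta)-f(1/x)=\frac{\epsilon^3}3(y+1)^2(y-2)+O(\epsilon^4). \tag{5.3}$$

The condition thus holds for any $y>2$, when $\epsilon$ is small. As $\epsilon\to0$, the limit (5.2) tends to $[(y+1)/(y-1)]^m$, which approaches $3^m$ as $y\to2$. Hence the constant in (1.3) is optimal.

For $m=1$ the deleted entry is the largest one, so that $\rho_B/\rho_A=G_A(\lambda,+\infty)$. Together with the reflected example, this completes the proof of (1.4).

In this example the source has just detached one level from the semicircle, at $\sqrt n(\theta+1/\theta)$ [14]. The factor three is approached at one quarter of the way from the edge to this level.

## 6. Discussion

We have found that every non-scalar source produces attraction in the Gaussian ensemble. The effect of a remote level is nevertheless bounded by a factor three, however many levels there are and however small the density is. The inequality (1.3) is linear in the densities, so it survives an average over any random diagonal source independent of the Gaussian part.

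The Gaussian weight cannot be replaced by an arbitrary one. Consider the weight $\exp(-{\rm Tr}V(M)+{\rm Tr}AM)$ of [15], with $A=(0,1)$, and put $d\omega=e^{-V(y)}dy$. The joint law of the two levels is proportional to $(y-y')(e^y-e^{y'})\,d\omega(y)\,d\omega(y')$, so that

$$G_A(\lambda,-\infty)=\frac{e^\lambda\iint(y-y')(e^y-e^{y'})\,d\omega(y)\,d\omega(y')}{2\int e^y\,d\omega(y)\,\int(\lambda-y)(e^\lambda-e^y)\,d\omega(y)}.$$

For $\omega=\delta_0+e^{-\ell}\delta_\ell$ and $\lambda=\ln\ell$, this expression grows as $\ell/(2\ln\ell)$. Potentials with two narrow wells therefore give arbitrarily large values, already for $N=2$.

For the Gaussian weight at finite $\mu$, (1.4) shows that no constant below three can bound $G_A(\lambda,\mu)$. We conjecture that $G_A(\lambda,\mu)<3$ always holds, but we have proved this only for $N=2$, in (3.4).

## Appendix A: Zeros of the functions p and q

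By (2.3), $p_A$ is the standard Gaussian density times a monic polynomial of degree $N$. Suppose that it has $N$ distinct real zeros. Since $e^{b\lambda}p_A$ also vanishes at $\pm\infty$, Rolle's theorem gives $N+1$ distinct zeros of $p_{A\cup b}$. By induction all the zeros $\xi_k$ are real and simple. Therefore

$$w'=1+\sum_k\frac1{(\lambda-\xi_k)^2}>0,\qquad(p_A')^2-p_Ap_A''>0 . \tag{A.1}$$

The function $q_A$ is a non-zero solution of $\Pi_A(\partial)q=0$. By Rolle's theorem any such solution has at most $N-1$ real zeros, counted with multiplicity. On the other hand, $\int\mu^ke^{-(\mu-v)^2/2}d\mu$ is a polynomial of degree $k$ in $v$. Hence

$$\int\mu^ke^{-\mu^2/2}q_A(\mu)\,d\mu=0\qquad(0\le k\le N-2).$$

It follows that $q_A$ changes sign at least $N-1$ times. It thus has exactly $N-1$ real zeros, all simple.

For $N\ge2$ we claim that

$$(q_A')^2-q_Aq_A''>0 . \tag{A.2}$$

This holds at the zeros of $q_A$, so it is enough to show that the left side never vanishes. Suppose that it vanishes at $\mu_0$, and put $\gamma=q_A'(\mu_0)/q_A(\mu_0)$. Then $q_A'-\gamma q_A$ is a non-zero solution of the same differential equation, with a multiple zero at $\mu_0$. It has an odd number of zeros, counted with multiplicity, in each of the $N-2$ intervals between consecutive zeros of $q_A$. Whether or not $\mu_0$ lies in one of these intervals, this makes at least $N$ zeros, which is too many.

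By (2.3), each of the four expressions in (2.8) equals $(F')^2-FF''$, with $F=p_j,\ q_j,\ p_{jk},\ q_{jk}$ respectively. Thus (2.8) follows from (A.1) and (A.2).

Finally, $\alpha_j=\sum_kr_k/(\lambda-\xi_k)$ with $r_k=p_j(\xi_k)/p'(\xi_k)$, which is positive by (2.8). Then $X_j=\sum_kr_k(\lambda-\xi_k)^{-2}$, and the Cauchy–Schwarz inequality gives $X_jX_j''\ge\frac32(X_j')^2$. This proves (2.11).

## Appendix B: Sources going to infinity

Here $N$ is fixed and $\lambda=0$. We pass to subsequences whenever it is convenient.

We may replace $\Pi_A(u)/\Pi_A(v)$ in (2.1) by

$$\prod_j\Big(1+\frac{u-v}{v-a_j}\Big)-1,$$

since the subtracted term has no pole inside the $v$ contour. The pole at $u=v$ then disappears, and we may take $u$ imaginary and $v$ on the lines ${\rm Im}\,v=\pm1$. There $|v-a_j|\ge1$, so dominated convergence applies. Hence $\rho_A(0)\to\rho_{A'}(0)$, where $A'$ is the list of the finite limits of the $a_j$. The same holds for $B$.

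Suppose now that all the entries go to infinity. We split

$$\rho_A(0)=I_++I_-,\qquad q_A(0)=J_++J_-$$

into the contributions of the positive and of the negative poles, using (2.1) with $u$ imaginary. Let $d_+$ and $-d_-$ be the positive and negative entries closest to zero. If one kind is absent, its contributions vanish and we take the corresponding $d_\pm$ to be infinite.

For the positive poles we write $d=d_+$, $v=d+\zeta/d$ and $\zeta_j=d(a_j-d)$. The variable $\zeta$ runs around the half-strip ${\rm Re}\,\zeta\ge-1$, $|{\rm Im}\,\zeta|\le1$. Then

$$J_+=\mathcal N_+\oint\frac{d\zeta}{2\pi i}\,e^{-\zeta-\zeta^2/2d^2}\prod_j\frac{1+|\zeta_j|}{\zeta-\zeta_j},\qquad\mathcal N_\pm=\frac{e^{-d_\pm^2/2}}{d_\pm\prod_j(|a_j\mp d_\pm|+1/d_\pm)} . \tag{B.1}$$

For $d\ge2$ we have $|\zeta-\zeta_j|\ge1$, so each factor of the product in the integral is bounded by $2+|\zeta|$. Let each $\zeta_j$ converge in $[-\infty,\infty]$. The integral then tends to a non-zero multiple of the divided difference of $e^{-\zeta}$ at the finite limits, among which is $0$. A divided difference of $e^{-\zeta}$ at $l$ real points is non-zero, with the sign $(-1)^{l-1}$. Thus $|J_+|$ is of the exact order of $\mathcal N_+$. If there are $N_+$ positive entries, the sign of $J_+$ is $(-1)^{N_+-1}$, which is opposite to that of $\Pi_A(0)$.

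The integral for $I_+$ differs from (B.1) by the factor

$$\int\frac{du}{2\pi i}\,e^{u^2/2}\frac{\Pi_A(u)}{u-v}=-\frac{\Pi_A(0)}d\int\frac{du}{2\pi i}\,e^{u^2/2}\,\frac d{v-u}\prod_j\Big(1-\frac u{a_j}\Big).$$

The last integral is bounded uniformly in $\zeta$, and tends to $(2\pi)^{-1/2}$. The negative poles are treated by reflection, and we obtain

$$I_\pm=\frac{|\Pi_A(0)|\,|J_\pm|}{\sqrt{2\pi}\,d_\pm}\,(1+o(1)).$$

Similarly $p_B(0)=(2\pi)^{-1/2}\Pi_B(0)(1+o(1))$. Therefore

$$|g-1|=\frac{|p_B(0)q_A(0)|}{\rho_A(0)}\le\frac{1+o(1)}{|a|}\;\frac{|J_+|+|J_-|}{|J_+|/d_++|J_-|/d_-}. \tag{B.2}$$

By symmetry we may assume $d_+\le d_-$, so that $|a|\ge d_+$. If $d_-/d_+\to1$, or if there is no negative entry, the right side of (B.2) is at most $1+o(1)$. Otherwise we may assume $d_-\ge(1+\epsilon)d_+$ for some $\epsilon>0$. Then

$$\frac{\mathcal N_-}{\mathcal N_+}\le(4d_-^2)^Ne^{-(d_-^2-d_+^2)/2}\to0,$$

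so $J_-/J_+\to0$ and the same bound holds. In all cases $\limsup g\le2$, as used in Section 4.
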